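# Generic Flutter Instability of Steady States of the Undamped Kirchhoff Equation in Two and Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the solution of the stationary Kirchhoff equation $-(u+b\|\nabla y\|^2)\Delta y=f$ is a stable equilibrium of the undamped wave equation from which it originates. We fix a bounded $C^{1,1}$ domain in dimension $N\in\{2,3\}$, a positive Lipschitz coefficient $b$ and a bounded, uniformly positive load $f$. For an open and dense set of positive controls $u\in W^{1,p}(\Omega)$, $N<p<\infty$, the linearization is shown to have non-real eigenvalues, and the steady state is nonlinearly unstable in the energy norm. For a residual set of controls there are infinitely many such eigenvalues. The controls with non-real eigenvalues are also open and dense among the $H^1$ controls between two strictly ordered, positive continuous bounds. In one dimension the instability can occur, but it is not generic in $H^1$.

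**Keywords.** Kirchhoff equation, nonlocal equation, control in the coefficients, flutter, multiple eigenvalues, nonlinear instability

**AMS subject classifications.** 35L72, 35B35, 35P05, 47A55, 49J20

## 1 Introduction

This paper concerns the solution of the nonlocal problem

$$-\big(u+b\,\|\nabla y\|_{L^2(\Omega)}^2\big)\Delta y=f\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega. \tag{1.1}$$

Here $b$ and $f$ are given positive functions and the positive coefficient $u$ is a control. The solution is an equilibrium of the evolution equation

$$y_{tt}-\big(u+b\,\|\nabla y\|_{L^2(\Omega)}^2\big)\Delta y=f\ \text{ in }\Omega\times(0,T),\qquad y=0\ \text{ on }\partial\Omega\times(0,T). \tag{1.2}$$

Problem (1.1) is well behaved. It has a unique solution [9], and optimal control problems for it were studied in [6] and by Hashemi, Herzog and Surowiec [15]. The latter authors motivate (1.1) by (1.2) and prove that the state depends differentiably on the control. An optimized equilibrium is of physical use only if the body stays near it. We therefore ask: *for which controls is the state a stable equilibrium of (1.2)?*

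If $u/b$ is constant, then (1.2) conserves a convex energy which the equilibrium minimizes. One might expect stability to persist at least when $u/b$ is nearly constant or the load is small. We show that in dimensions $N=2,3$ it does not. For every $b$ and $f$ as in Assumption 2.1, an open and dense set of positive controls in $W^{1,p}(\Omega)$, $N<p<\infty$, produces *flutter*, that is, exponentially growing oscillations of the linearized equation (Theorem 2.5). Flutter implies nonlinear instability (Theorem 5.1). In the admissible set of [15] with strictly ordered bounds, the stable controls are therefore nowhere dense (Corollary 6.1).

To our knowledge, this question has not been considered before. Uniqueness for (1.1) can fail when $f$ changes sign [22], whereas our equilibria are unique and nondegenerate. The initial value problem for nonhomogeneous material is treated in [19]. The instability result of [11] concerns periodic solutions of unforced, conservative Kirchhoff equations. Nonlocal terms of rank one are known to be able to create non-real eigenvalues [10], and Lou and Xin [20] use this to construct coefficients for which the unique positive steady state of a population model is unstable. These results provide examples, while ours is a generic statement in which only one coefficient is varied.

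Our proof follows a principle familiar in mechanics: flutter arises when a multiple eigenvalue splits [18]. Two difficulties have to be overcome. First, an exactly multiple eigenvalue must be created by a small perturbation of an arbitrary coefficient. We implant a thin spherical waveguide carrying Gaussian quasimodes (compare [2, 21]), separate these from the remaining spectrum by an averaging argument in the spirit of Wegner [23], and apply the transversality method of Arnold and Colin de Verdière [2, 5]; see also [13]. A related local surgery is used by Boulard [4] to obtain small gaps at high frequencies for generic rough planar domains. Second, the trapped modes may be almost invisible to the nonlocal term. We resolve this by unique continuation from the boundary, which is where the lower bound on $f$ is needed.

Section 2 introduces the linearization and states the main result. Section 3 constructs multiple eigenvalues and Section 4 splits them. Nonlinear instability is proved in Section 5, and Section 6 returns to the control problem. The appendix discusses $N=1$.

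## 2 The Linearized Equation: Statement of the Main Result

We work under the following hypotheses throughout.

**Assumption 2.1.** The set $\Omega\subset\mathbb R^N$, $1\le N\le3$, is a bounded Lipschitz domain, and a nonempty, relatively open part $\Gamma\subset\partial\Omega$ is of class $C^{1,1}$. The load $f\in L^\infty(\Omega)$ satisfies $f\ge f_0>0$. The coefficient $b\in W^{1,\infty}(\Omega)$ satisfies $b\ge0$ in $\Omega$ and $b>0$ on $\Gamma$.

This covers the standing assumptions of [15], as well as the nonlocal numerical examples there, which are posed on a square.

We write $\|\cdot\|$ for the $L^2(\Omega)$-norm and $(g,h)=\int_\Omega gh\,dx$, without complex conjugation. The Dirichlet Laplacian has domain $\mathcal D=\{h\in H_0^1(\Omega):\Delta h\in L^2(\Omega)\}$, and $G=(-\Delta)^{-1}$. Every $h\in\mathcal D$ is bounded. If $\Delta h$ is bounded as well, then $h\in C^1(\Omega\cup\Gamma)$; see [12, Theorem 8.15, Corollary 8.36].

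A *control* is a function $u\in L^\infty(\Omega)$ with positive essential infimum. Since $G$ preserves positivity, the continuous function

$$[0,\infty)\ni s\mapsto\Big(\frac f{u+bs},\,G\frac f{u+bs}\Big) \tag{2.1}$$

is nonincreasing and has exactly one fixed point $s>0$. This is the existence and uniqueness argument of [9]. We put

$$\rho=\frac1{u+bs},\qquad w=f\rho,\qquad \bar y=S(u)=Gw.$$

Then $\bar y$ solves (1.1) and $s=\|\nabla\bar y\|^2$. We call $\rho$ the *density* of $u$.

The linearization of (1.2) at $\bar y$ is $h_{tt}+L_\rho h=0$, where

$$L_\rho h=A_\rho h+2\,bf\rho\,(f\rho,h),\qquad A_\rho=-\rho^{-1}\Delta,\qquad h\in\mathcal D.$$

The operator $A_\rho$ is positive and self-adjoint in $L^2(\rho\,dx)$. Both operators have compact resolvent.

**Definition 2.2.** A control $u$ *flutters* if $L_\rho$ has a non-real eigenvalue.

For $\lambda$ outside the spectrum of $A_\rho$, let $G_\rho(\lambda)=(-\Delta-\lambda\rho)^{-1}$. The equation $L_\rho h=\lambda h$ reads $h=-2(f\rho,h)\,G_\rho(\lambda)(bf\rho^2)$. Hence such a $\lambda$ is an eigenvalue of $L_\rho$ if and only if it is a zero of

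$$F_\rho(\lambda)=1+2\big(f\rho,\,G_\rho(\lambda)(bf\rho^2)\big).$$

Taking imaginary parts in the weak formulation gives

$$\|G_\rho(\lambda)\|\le\big(|\operatorname{Im}\lambda|\operatorname{ess\,inf}\rho\big)^{-1}. \tag{2.2}$$

In particular, $F_\rho(\lambda)\to1$ as $|\operatorname{Im}\lambda|\to\infty$.

**Lemma 2.3.** *Let $u_k\to u$ in $L^2(\Omega)$, where the controls $u_k$ have common positive lower and upper bounds. Then $S(u_k)\to S(u)$ in $H_0^1(\Omega)$, and every non-real eigenvalue of $L_\rho$ is a limit of eigenvalues of $L_{\rho_k}$.*

*Proof.* The numbers $s_k$ are bounded, and every accumulation point is a fixed point of (2.1). Thus $s_k\to s$ and $\rho_k\to\rho$ in $L^2(\Omega)$, which gives the first claim. Moreover, $(\rho_k-\rho)g\to0$ in $L^2(\Omega)$ for each $g\in L^2(\Omega)$. The identity

$$G_{\rho_k}(\lambda)-G_\rho(\lambda)=\lambda\,G_{\rho_k}(\lambda)(\rho_k-\rho)G_\rho(\lambda),$$

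estimate (2.2) and Vitali's theorem show that $F_{\rho_k}\to F_\rho$ locally uniformly in $\mathbb C\setminus\mathbb R$. Hurwitz's theorem completes the proof. ∎

The next result shows that flutter is the only possible exponential instability. It also shows that the equilibrium is always spectrally stable when $y_{tt}$ is replaced by $y_t$ in (1.2).

**Proposition 2.4.** *For every control, all eigenvalues of $L_\rho$ have positive real part.*

*Proof.* Let $\operatorname{Re}\lambda\le0$. Put $\theta=bs\rho\in[0,1)$, $w_1=\theta w$ and $w_2=(1-\theta)w$, so that

$$F_\rho(\lambda)=1+\tfrac2s(w_1+w_2,v),\qquad v=G_\rho(\lambda)w_1=\int_0^\infty e^{\lambda t}e^{-tA_\rho}(w_1/\rho)\,dt.$$

The semigroup preserves positivity, so $|v|\le Gw_1$. Testing the equation for $v$ with $\bar v$ gives $\operatorname{Re}(w_1,v)\ge0$. Finally, $4(w_2,Gw_1)\le(w,Gw)=s$. Therefore $\operatorname{Re}F_\rho(\lambda)\ge1/2$. ∎

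We now fix $p\in(N,\infty)$ and set

$$U=\{u\in W^{1,p}(\Omega):\min\nolimits_{\overline\Omega}u>0\}.$$

If $u\in U$, then its density also belongs to $U$.

**Theorem 2.5.** *Let Assumption 2.1 hold with $N\in\{2,3\}$. For every $R\ge0$, the set of controls $u\in U$ for which $L_\rho$ has a non-real eigenvalue with real part greater than $R$ is open and dense in $U$.*

*In particular, the fluttering controls are open and dense in $U$, and $L_\rho$ has infinitely many non-real eigenvalues for all $u$ in a dense $G_\delta$ subset of $U$.*

The proof occupies Sections 3 and 4, where $N\in\{2,3\}$.

## 3 Construction of Multiple Eigenvalues

Let $\phi_1,\dots,\phi_d$ be a real basis of an eigenspace of $A_\rho$. We call the eigenvalue *transversal* if the products $\phi_i\phi_j$, $i\le j$, are linearly independent. Equivalently, the map $\eta\mapsto\big((\eta\phi_i,\phi_j)\big)_{ij}$ sends $W^{1,p}(\Omega)$ onto the space $\mathrm{Sym}_d$ of real symmetric matrices. This is a form of the strong Arnold hypothesis [5]. We equip $\mathrm{Sym}_d$ with the Frobenius norm $|\cdot|$.

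This section proves the following result, which does not involve $b$ or $f$.

**Theorem 3.1.** *For every $R\ge0$, the functions $\rho\in U$ for which $A_\rho$ has a transversal eigenvalue $\lambda>R$ of multiplicity at least four are dense in $U$.*

We build quasimodes in Section 3.1, isolate them in Section 3.2 and turn them into eigenfunctions in Section 3.3.

### 3.1 A Thin Waveguide

We may assume $0\in\Omega$. Smooth functions which are constant near $0$ are dense in $U$. Indeed, flattening a smooth function on a small ball is a perturbation with bounded gradient and shrinking support. It therefore suffices to approximate a function $\rho_0\in U$ which equals a constant $\rho_c$ on a ball $\{|x|<2r_0\}\Subset\Omega$.

We use the coordinates $\tau=\log(|x|/r_0)$ and $\vartheta=x/|x|\in\mathbb S=\mathbb S^{N-1}$. For small $\tau_0>0$, let $\Sigma_j=\{|\tau|<j\tau_0\}$. For $1\le j\le5$, let $\zeta_j\in C_c^\infty(\Sigma_{j+1})$ be a fixed function of $\tau/\tau_0$ with values in $[0,1]$ which equals $1$ on $\Sigma_j$.

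Let $n$ be a large integer such that

$$2\omega:=\begin{cases}2n-1,&N=2,\\ 2n+1,&N=3\end{cases}\qquad\text{is a prime number.}$$

Put $\nu=(N-2)/2$, $\Lambda=(n+\nu)^2+\omega$, $\lambda_n=\Lambda/(\rho_cr_0^2)$ and

$$\rho_n=\rho_0+\rho_c\,\zeta_5\Big[e^{-2\tau}\Big(1-\frac{\omega^2}{\Lambda}\tau^2\Big)-1\Big].$$

Since $\omega^2\le\Lambda$, the difference $\rho_n-\rho_0$ is $O(\tau_0)$, has gradient $O(1)$ and is supported on a set of measure $O(\tau_0)$, uniformly in $n$. We fix $\tau_0$ so that all $\rho_n$ are as close to $\rho_0$ in $W^{1,p}(\Omega)$ as we wish. From now on, $c$ and $C$ denote positive constants which do not depend on $n$ or on the parameter $t\in[0,1]$ below.

Let $\chi=1-\zeta_2$ and

$$H_t=-\Delta-\lambda_n(\rho_n+t\chi).$$

We have $|x|^2\Delta=(\partial_\tau+\nu)^2-\nu^2+\Delta_{\mathbb S}$. Hence, on $\Sigma_5$,

$$|x|^{2+\nu}H_0\,|x|^{-\nu}=\mathcal H:=-\partial_\tau^2+\omega^2\tau^2-\omega-\Delta_{\mathbb S}-n(n+N-2).$$

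As an operator in $L^2(\mathbb R\times\mathbb S)$, $\mathcal H$ has discrete spectrum consisting of the integers

$$2\omega l-(n-k)(n+k+N-2),\qquad l,k\in\mathbb N_0.$$

Here $l$ is the index of a Hermite function and $k$ is the degree of a spherical harmonic. In particular,

$$\operatorname{dist}(v,\ker\mathcal H)\le\|\mathcal Hv\|_{L^2(\mathbb R\times\mathbb S)}. \tag{3.1}$$

For $k<n$, the prime $2\omega$ divides $(n-k)(n+k+N-2)$ only if $N=2$ and $k=n-1$. Thus $\ker\mathcal H$ is spanned by the following functions.

- If $N=2$: $e^{-\omega\tau^2/2}e^{\pm in\vartheta}$ and $\tau e^{-\omega\tau^2/2}e^{\pm i(n-1)\vartheta}$. The dimension is $d=4$.
- If $N=3$: $e^{-\omega\tau^2/2}Y(\vartheta)$, with $Y$ a spherical harmonic of degree $n$. The dimension is $d=2n+1$.

In the rest of this section all functions are real. Let

$$V=\{|x|^{-\nu}\zeta_1v:v\in\ker\mathcal H\}\subset C_c^\infty(\Sigma_2),$$

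and let $\Pi$ be the orthogonal projection of $L^2(\Omega)$ onto $V$. The Gaussians are exponentially small where $\zeta_1\ne1$, and $\chi$ vanishes on $\Sigma_2$. Therefore

$$\|H_t\psi\|\le e^{-cn}\|\psi\|\qquad\text{for }\psi\in V. \tag{3.2}$$

Choose an orthonormal basis $\psi_1,\dots,\psi_d$ of $V$ consisting of products of a radial function and a real spherical harmonic. Then $\|\psi_j\|_{C^1}\le n^C$.

**Lemma 3.2.** *There is a linear map $\mathcal R\colon\mathrm{Sym}_d\to C_c^\infty(\Omega)$ such that $(\mathcal R(B)\psi_i,\psi_j)=B_{ij}$ and $\|\mathcal R(B)\|_{C^1}\le n^C|B|$.*

*Proof.* Let $QB=\sum_{i,j}B_{ij}\psi_i\psi_j$. It suffices to show $\|QB\|\ge n^{-C}|B|$, because then $\mathcal R=Q(Q^*Q)^{-1}$ has both properties.

Suppose $N=2$, and denote the two normalized radial factors by $g_0$ and $g_1$. By the product formulas for sine and cosine, $QB$ is a linear combination of the ten functions

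$$g_0^2,\quad g_1^2,\quad g_0g_1\,{\textstyle{\cos\atop\sin}}\,\vartheta,\quad g_1^2\,{\textstyle{\cos\atop\sin}}(2n-2)\vartheta,\quad g_0g_1\,{\textstyle{\cos\atop\sin}}(2n-1)\vartheta,\quad g_0^2\,{\textstyle{\cos\atop\sin}}\,2n\vartheta.$$

The coefficients are obtained from $B$ by an invertible map which does not depend on $n$. The substitution $\xi=\sqrt\omega\,\tau$ shows that all ten functions have norm of order $n^{1/4}$. They are pairwise orthogonal, except for the first two. The angle between those tends to the nonzero angle between $e^{-\xi^2}$ and $\xi^2e^{-\xi^2}$ in $L^2(\mathbb R)$. The lower bound follows.

Suppose $N=3$. Then $\psi_j=g_0Y_j$, and $\|g_0^2\|\ge c$ by the Cauchy–Schwarz inequality. It remains to bound $Q_0B=\sum B_{ij}Y_iY_j$ from below in $L^2(\mathbb S)$. By the addition theorem, $Q_0Q_0^*$ has the kernel $\big(\frac{2n+1}{4\pi}\big)^2P_n(\vartheta\cdot\vartheta')^2$, where $P_n$ is the Legendre polynomial. Adams' formula [1] states that

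$$P_n^2=\sum_{k=0}^n\frac{a_k^2\,a_{n-k}}{a_{n+k}}\,\frac{4k+1}{2n+2k+1}\,P_{2k},\qquad a_j=4^{-j}\binom{2j}j.$$

Since $1/(2j+1)\le a_j\le1$, every coefficient is at least $cn^{-4}$. Moreover, $\frac{4k+1}{4\pi}P_{2k}(\vartheta\cdot\vartheta')$ is the kernel of the projection onto the harmonics of degree $2k$. Hence $Q_0Q_0^*$ has

$$\sum_{k=0}^n(4k+1)=(n+1)(2n+1)=\dim\mathrm{Sym}_d$$

eigenvalues which are at least $n^{-C}$. These are all the eigenvalues of $Q_0^*Q_0$. ∎

### 3.2 Separation from the Remaining Spectrum

Increasing $t$ does not affect the quasimodes. We show that it moves all other eigenvalues near zero.

**Lemma 3.3.** *For large $n$ there is $t\in[0,1/n]$ such that $\|(H_t+\Pi)^{-1}\|\le n^7$.*

*Proof.* **Step (1):** We show that eigenfunctions of $H_t+\Pi$ with small eigenvalue are visible on the support of $\chi$.

Let $(H_t+\Pi)\phi=\mu\phi$ with $\|\phi\|=1$ and $t\in[0,1]$. With a sufficiently small $c>0$, put

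$$\varepsilon=|\mu|+e^{-cn}+n^2\|\chi^{1/2}\phi\|.$$

Testing with elements of $V$ and using (3.2) gives $\|\Pi\phi\|\le\varepsilon$. Consequently,

$$\|H_0\phi\|=\|\mu\phi-\Pi\phi+t\lambda_n\chi\phi\|\le C\varepsilon.$$

Outside $\Sigma_3$ we have $\chi=1$, so the $L^2$-norms of $\phi$ and $\Delta\phi$ over $\Omega\setminus\Sigma_3$ are at most $C\varepsilon$. The interior gradient estimate gives the same bound for $\nabla\phi$ on $\Sigma_5\setminus\Sigma_4$. Hence $\|H_0(\zeta_4\phi)\|\le C\varepsilon$.

By (3.1), the function $|x|^\nu\zeta_4\phi$ lies within $C\varepsilon$ of its orthogonal projection $v_0$ onto $\ker\mathcal H$. The functions $(1-\zeta_1)v_0$ and $(1-\zeta_4)\phi$ also have norm at most $C\varepsilon$. We conclude that $\operatorname{dist}(\phi,V)\le C\varepsilon$, and so

$$1\le\|\Pi\phi\|+\operatorname{dist}(\phi,V)\le C\varepsilon.$$

Thus there is $c_1>0$ such that, for large $n$,

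$$|\mu|\le c_1\quad\Longrightarrow\quad(\chi\phi,\phi)\ge c_1n^{-4}. \tag{3.3}$$

**Step (2):** We estimate the set of bad parameters.

The eigenvalues of $H_t+\Pi$ can be arranged in analytic branches $\mu_j(t)$ with analytic orthonormal eigenfunctions $\phi_j(t)$ [17, Theorem VII.3.9]. They satisfy $\mu_j'=-\lambda_n(\chi\phi_j,\phi_j)\le0$. By (3.3), we have $\mu_j'\le-cn^{-2}$ whenever $|\mu_j|\le c_1$. Hence $\{t\in[0,1]:|\mu_j(t)|\le n^{-7}\}$ is an interval of length at most $Cn^{-5}$.

This interval is empty unless $\mu_j(1)\le1$. Since $H_1+\Pi\ge-\Delta-Cn^2$, Weyl's upper bound shows that there are at most $Cn^3$ such branches. The bad parameters therefore have measure at most $Cn^{-2}<1/n$. ∎

### 3.3 Proof of Theorem 3.1

Take $t$ from Lemma 3.3 and set $K=H_t+\Pi$. By (3.2), $\|K^{-1}\psi_j-\psi_j\|\le e^{-c_2n}$ for some $c_2>0$.

For $B\in\mathrm{Sym}_d$ with $|B|\le e^{-c_2n/2}$, let $v=\mathcal R(B)$ and $K_B=K-v$. For large $n$ we have $\|K_B^{-1}\|\le2n^7$ and

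$$K_B^{-1}=K^{-1}+K^{-1}vK^{-1}+K^{-1}vK_B^{-1}vK^{-1}.$$

By Lemma 3.2,

$$(K_B^{-1}\psi_i,\psi_j)=\delta_{ij}+B_{ij}+E(B)_{ij},\qquad|E(B)|\le n^C\big(e^{-c_2n}+|B|^2\big),$$

where $E$ is continuous with values in $\mathrm{Sym}_d$. For large $n$, the map $-E$ sends the ball $|B|\le e^{-c_2n/2}$ into itself. Brouwer's theorem provides $B$ with $B+E(B)=0$.

For this $B$, the functions $\phi_j=K_B^{-1}\psi_j$ satisfy $\Pi\phi_j=\psi_j$. They are therefore linearly independent, and

$$(H_t-v)\phi_j=K_B\phi_j-\Pi\phi_j=0.$$

Conversely, every $\phi\in\ker(H_t-v)$ equals $K_B^{-1}\Pi\phi$. Thus $\lambda_n$ is an eigenvalue of multiplicity exactly $d\ge4$ of $A_\rho$, where

$$\rho=\rho_n+t\chi+v/\lambda_n.$$

The norms $\|\phi_j-\psi_j\|$ are exponentially small. Hence the map $B'\mapsto\big((\mathcal R(B')\phi_i,\phi_j)\big)_{ij}$ is exponentially close to the identity of $\mathrm{Sym}_d$. It is therefore onto, and $\lambda_n$ is transversal. Finally, $\rho-\rho_n\to0$ in $W^{1,p}(\Omega)$ and $\lambda_n\to\infty$ as $n\to\infty$. ∎

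## 4 Splitting into Non-Real Eigenvalues

Given a real basis $\phi_1,\dots,\phi_d$ of an eigenspace of $A_\rho$, define $\alpha,\beta\in\mathbb R^d$ by

$$\alpha_j=(bf\rho^2,\phi_j),\qquad\beta_j=(f\rho,\phi_j).$$

We call the eigenvalue *asymmetric* if $\alpha$ and $\beta$ are linearly independent. This does not depend on the basis. In Section 4.1 we make a multiple eigenvalue asymmetric without splitting it. In Section 4.2 we split it.

### 4.1 Coupling to the Nonlocal Term

**Lemma 4.1.** *Let $\rho_*\in U$ be such that $b\rho_*$ is not constant on $\Gamma$, and let $\lambda_*$ be a transversal eigenvalue of $A_{\rho_*}$ of multiplicity $d\ge2$. Then every neighborhood of $\rho_*$ contains a $\rho$ for which $\lambda_*$ is a transversal, asymmetric eigenvalue of $A_\rho$ of multiplicity $d$.*

*Proof.* **Step (1):** We describe the perturbations which preserve the multiplicity.

Let $e_1,\dots,e_d$ be an $L^2(\Omega)$-orthonormal basis of the eigenspace, and let $\Pi_*$ be the orthogonal projection onto it. For $\rho$ near $\rho_*$, the operator $K_\rho=-\Delta-\lambda_*\rho+\Pi_*$ is invertible. Put

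$$\phi_j(\rho)=K_\rho^{-1}e_j,\qquad M(\rho)_{ij}=(e_i,\phi_j(\rho)).$$

Then $M(\rho_*)=I$, and

$$\phi_j'(\rho)\eta=\lambda_*K_\rho^{-1}(\eta\phi_j),\qquad(M'(\rho)\eta)_{ij}=\lambda_*(\eta\phi_i,\phi_j).$$

Shrink the given neighborhood so that throughout it $M'(\rho)$ maps onto $\mathrm{Sym}_d$ and $b\rho$ is not constant on $\Gamma$. In this neighborhood, $\mathcal M=\{M(\rho)=I\}$ is a smooth submanifold with tangent spaces

$$T_\rho\mathcal M=\{\eta\in W^{1,p}(\Omega):(\eta,\phi_i\phi_j)=0\text{ for all }i,j\}.$$

As in Section 3.3, for $\rho\in\mathcal M$ the $\phi_j(\rho)$ form a basis of $\ker(A_\rho-\lambda_*)$, and the eigenvalue is transversal.

**Step (2):** We prove the following claim. Let $\rho\in\mathcal M$ and $\phi\in\ker(A_\rho-\lambda_*)$. Let $q\in L^\infty(\Omega)$ be such that $|q|$ is bounded away from zero near some $x_*\in\Gamma$. If $(\eta,q\phi)=0$ for all $\eta\in T_\rho\mathcal M$, then $\phi=0$.

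Indeed, the hypothesis means that $q\phi$ is a linear combination of the products $\phi_i\phi_j$. Each $\phi_j$ belongs to $C^1(\Omega\cup\Gamma)$ and vanishes on $\Gamma$. Hence $|\phi(x)|\le C\operatorname{dist}(x,\Gamma)^2$ near $x_*$, so both $\phi$ and $\nabla\phi$ vanish on $\Gamma$ near $x_*$. The extension of $\phi$ by zero then solves a Schrödinger equation with bounded potential in the union of $\Omega$ and a small ball around $x_*$. It vanishes on an open set, so $\phi=0$ by unique continuation [16, Theorem 17.2.6].

**Step (3):** We show that $\alpha$ and $\beta$ are independent somewhere on $\mathcal M$.

Differentiation gives $\beta_j'(\rho)\eta=(\eta,q_1\phi_j)$ and $\alpha_j'(\rho)\eta=(\eta,q_2\phi_j)$, where

$$q_1=f+\lambda_*K_\rho^{-1}(f\rho),\qquad q_2=2bf\rho+\lambda_*K_\rho^{-1}(bf\rho^2).$$

The terms containing $K_\rho^{-1}$ are bounded, continuous up to $\Gamma$, and zero on $\Gamma$.

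In particular, $q_1\ge f_0/2$ near each point of $\Gamma$. By Step (2), $\beta$ does not vanish identically on $\mathcal M$. Suppose that $\alpha=a\beta$ on the nonempty open subset of $\mathcal M$ where $\beta\ne0$. The scalar function $a=\alpha\cdot\beta/|\beta|^2$ is smooth there. Fix a point $\rho$ of this subset and a vector $\xi\ne0$ orthogonal to $\beta(\rho)$. Differentiating $\alpha=a\beta$ and multiplying by $\xi$ yields

$$\Big(\eta,\,(q_2-a(\rho)q_1)\sum_j\xi_j\phi_j\Big)=0\qquad\text{for all }\eta\in T_\rho\mathcal M.$$

Up to a term which tends to zero at $\Gamma$, the factor $q_2-a(\rho)q_1$ equals $f\,(2b\rho-a(\rho))$. Since $b\rho$ is not constant on $\Gamma$, its modulus is bounded away from zero near some point of $\Gamma$. This contradicts Step (2). ∎

### 4.2 Unfolding the Multiple Eigenvalue

**Lemma 4.2.** *Let $d\ge4$ and let $\alpha,\beta\in\mathbb R^d$ be linearly independent. There is $B\in\mathrm{Sym}_d$ such that $z\mapsto\beta^\top(B-z)^{-1}\alpha$ vanishes at $z=i$, but not identically.*

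*Proof.* The space $\beta^\perp$ has dimension at least three, and $\alpha$ is not orthogonal to it. Hence there are $x_1,x_2\in\beta^\perp$ such that $\alpha\cdot x_2>0$ and $x_1,x_2,\alpha$ are linearly independent. After multiplying both vectors by the same positive factor, we have

$$\alpha\cdot x_2=|x_1|^2+|x_2|^2.$$

This is the compatibility condition for the existence of a symmetric $B$ with $Bx_1=\alpha-x_2$ and $Bx_2=x_1$. For such a matrix, $(B-i)(x_1+ix_2)=\alpha$, and so $\beta^\top(B-i)^{-1}\alpha=0$.

Let $\alpha'\ne0$ be the component of $\alpha$ orthogonal to $x_1$ and $x_2$. Adding $\alpha'\beta^\top+\beta\alpha'^\top$ to $B$ leaves $Bx_1$ and $Bx_2$ unchanged. It increases $\beta^\top B\alpha$ by $(\alpha\cdot\beta)^2+|\alpha'|^2|\beta|^2>0$. We may therefore assume $\beta^\top B\alpha\ne0$. Then the expansion of the function at $z=\infty$ is not trivial. ∎

**Lemma 4.3.** *Let $\rho\in U$ and let $\lambda_*$ be a transversal, asymmetric eigenvalue of $A_\rho$ of multiplicity $d\ge4$. There is $\eta\in W^{1,p}(\Omega)$ such that $L_{\rho+t\eta}$ has an eigenvalue $\lambda_*+it+o(t)$ as $t\searrow0$.*

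*Proof.* Choose the basis $\phi_j$ orthonormal in $L^2(\rho\,dx)$ and take $B$ from Lemma 4.2. By transversality, there is $\eta$ with $\lambda_*(\eta\phi_i,\phi_j)=-B_{ij}$. Put $\rho_t=\rho+t\eta$. For $z$ in a compact subset of the upper half-plane, set

$$h_t=t\,G_{\rho_t}(\lambda_*+tz)(bf\rho_t^2).$$

By (2.2), $h_t$ is bounded in $L^2(\Omega)$. It solves

$$(-\Delta-\lambda_*\rho)h_t=t\big[(\lambda_*\eta+z\rho+tz\eta)h_t+bf\rho_t^2\big].$$

The operator on the left is self-adjoint with discrete spectrum. Hence $h_t=\sum_j\xi_j\phi_j+O(t)$ in $L^2(\Omega)$, with bounded $\xi=\xi(t,z)\in\mathbb C^d$. Testing the equation with the $\phi_j$ gives $(z-B)\xi+\alpha=O(t)$. Therefore

$$t\,F_{\rho_t}(\lambda_*+tz)=t+2(f\rho_t,h_t)\ \longrightarrow\ 2\beta^\top(B-z)^{-1}\alpha$$

locally uniformly in the upper half-plane. By Hurwitz's theorem, the left-hand side has zeros $z_t\to i$. ∎

### 4.3 Proof of Theorem 2.5

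Openness follows from Lemma 2.3. To prove density, let $\mathcal N\subset U$ be a nonempty open set of controls. The map

$$\Theta\colon U\to W^{1,p}(\Omega),\qquad\Theta(\rho)=\frac1\rho-b\,\big(f\rho,G(f\rho)\big),$$

is continuous. By (2.1), $\rho$ is the density of a control $u\in U$ if and only if $u=\Theta(\rho)$. Thus $\Theta^{-1}(\mathcal N)$ is open and nonempty. Since $b>0$ on $\Gamma$, so is its subset $\mathcal O$ on which $b\rho$ is not constant on $\Gamma$.

By Theorem 3.1, some element of $\mathcal O$ has a transversal eigenvalue $\lambda_*>R$ of multiplicity at least four. By Lemma 4.1, we may assume that this eigenvalue is asymmetric. Lemma 4.3 then gives $\rho\in\mathcal O$ such that $L_\rho$ has a non-real eigenvalue with real part greater than $R$. The control $\Theta(\rho)$ lies in $\mathcal N$.

The remaining assertions follow from Proposition 2.4 and from Baire's theorem, applied with $R=1,2,\dots$ ∎

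**Remark 4.4.** The proof gives no lower bound for the growth rates. The waveguide is not a small perturbation in $C^1(\overline\Omega)$, and we do not know whether the theorem holds in that topology. We also make no claim of genericity when a fixed damping term is added to (1.2).

## 5 Nonlinear Instability

Let $X=H_0^1(\Omega)\times L^2(\Omega)$. A solution of (1.2) is called *strong* if $(y,y_t,y_{tt})$ belongs to $L^\infty(0,T;\mathcal D\times H_0^1(\Omega)\times L^2(\Omega))$.

Strong solutions are determined by their initial data. Indeed, with $m=u+b\|\nabla y_1\|^2$, the difference $g=y_1-y_2$ of two of them satisfies $\|g_{tt}-m\Delta g\|\le C\|\nabla g\|$. Since $m$ is Lipschitz in time, we can test with $g_t/m$ and apply Gronwall's lemma.

If $u=ab$ for a constant $a$, then strong solutions conserve

$$\int_\Omega\frac{y_t^2-2fy}{b}\,dx+a\|\nabla y\|^2+\frac12\|\nabla y\|^4.$$

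This functional is continuous and strongly convex on $X$, with minimizer $(\bar y,0)$. Strong solutions starting near $(\bar y,0)$ thus remain near it in $X$ as long as they exist. For fluttering controls this fails.

**Theorem 5.1.** *Let Assumption 2.1 hold and let $u$ be a fluttering control. There are $\gamma,\varepsilon_0>0$ and $Z_0\in\mathcal D\times\mathcal D$ with the following property. For every small $\delta>0$, equation (1.2) with initial data $(\bar y,0)+\delta Z_0$ has a strong solution on an interval $[0,T_\delta]$, where $T_\delta\le\gamma^{-1}\log(1/\delta)$, and*

$$\big\|\big(y(T_\delta)-\bar y,\ y_t(T_\delta)\big)\big\|_X\ge\varepsilon_0.$$

*Proof.* We use a bootstrap argument with two norms, in the manner of Guo and Strauss [14]. Constants do not depend on $\delta$ or on the number $\varepsilon$ chosen below. Write $y=\bar y+h$ and

$$\sigma=\|\nabla y\|^2-s=2(w,h)+\|\nabla h\|^2.$$

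Then (1.2) becomes

$$h_{tt}-(\rho^{-1}+b\sigma)\Delta h+b\sigma w=0, \tag{5.1}$$

or equivalently $h_{tt}+L_\rho h=r:=b\sigma\Delta h-bw\|\nabla h\|^2$. We use the quantities

$$e_0=(\|\nabla h\|^2+\|h_t\|^2)^{1/2},\qquad e_1=(\|\Delta h\|^2+\|\nabla h_t\|^2)^{1/2}.$$

Note that $e_0\le Ce_1$ and $\sigma'=2(w-\Delta h,h_t)$. As long as $e_1\le1$, we therefore have

$$|\sigma|+|\sigma'|\le Ce_0,\qquad\|r\|\le Ce_0e_1. \tag{5.2}$$

**Step (1):** We select a fastest growing linear mode.

The operator $\mathcal A(h,v)=(v,-L_\rho h)$ is a bounded rank-one perturbation of an operator which is skew-adjoint in an equivalent norm on $X$. The essential growth bound of $e^{t\mathcal A}$ is therefore at most zero [8, Proposition IV.2.12]. A number $\mu$ is an eigenvalue of $\mathcal A$ if and only if $-\mu^2$ is an eigenvalue of $L_\rho$. Since $u$ flutters, some eigenvalue of $\mathcal A$ has positive real part.

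By [8, Corollary IV.2.11], there is an eigenvalue $\mu$ of maximal real part $\gamma>0$, and $\gamma$ is the growth bound. In particular,

$$\|e^{t\mathcal A}\|\le Ce^{3\gamma t/2}\qquad\text{for }t\ge0.$$

By Proposition 2.4, $\mu$ is not real. The real and imaginary parts of an associated eigenvector are thus linearly independent. If $Z_0\in\mathcal D\times\mathcal D$ denotes the real part, then

$$c_0e^{\gamma t}\le\|e^{t\mathcal A}Z_0\|_X\le C_0e^{\gamma t}.$$

For small $\varepsilon\in(0,1)$ and $\delta<\varepsilon$, define $T_\delta$ by $\delta e^{\gamma T_\delta}=\varepsilon$.

**Step (2):** We construct a solution and estimate its higher norm.

Let $h^k$ be the Galerkin approximation of (5.1) in the span of the first $k$ eigenfunctions of $-\Delta$, with the projection of $\delta Z_0$ as initial data. Let $T_k\le T_\delta$ be maximal such that $e_1\le1$ holds for $h^k$ on $[0,T_k]$. We drop the index $k$ and test with $-2\Delta h_t$. For

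$$\mathcal E=\|\nabla h_t\|^2+\int_\Omega(\rho^{-1}+b\sigma)|\Delta h|^2\,dx-2\sigma\,(bw,\Delta h)$$

this gives

$$\mathcal E'=\sigma'\int_\Omega b\,\big(|\Delta h|^2-2w\Delta h\big)\,dx.$$

Since $\rho^{-1}+b\sigma\ge u$, (5.2) implies $ce_1^2-Ce_0^2\le\mathcal E\le Ce_1^2$ and $|\mathcal E'|\le Ce_0e_1$. Integration and Young's inequality yield

$$\sup_{[0,t]}e_1\le C\Big(\delta+\sup_{[0,t]}e_0+\int_0^te_0\,dt'\Big)\qquad\text{for }t\le T_k. \tag{5.3}$$

Extend the pairs $(h^k,h^k_t)$ as constants beyond $T_k$. They are uniformly Lipschitz with values in $X$ and bounded in $\mathcal D\times H_0^1(\Omega)$, which embeds compactly into $X$. Along a subsequence, they converge in $C([0,T_\delta];X)$ and $T_k\to T_*$. In particular, the functions $\sigma^k$ converge uniformly. The limit $h$ is thus a strong solution of (5.1) on $[0,T_*]$, and it satisfies $e_1\le1$ and (5.3) for $t<T_*$.

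**Step (3):** We compare $h$ with the linear mode.

Suppose that $e_0(t)\le2C_0\delta e^{\gamma t}$ on an interval $[0,T]\subset[0,T_*]$. Then (5.3) gives $e_1(t)\le C\delta e^{\gamma t}$ there. By (5.2) and Duhamel's formula,

$$\big\|(h,h_t)(t)-\delta e^{t\mathcal A}Z_0\big\|_X\le C\int_0^te^{3\gamma(t-t')/2}\delta^2e^{2\gamma t'}\,dt'\le C\varepsilon\,\delta e^{\gamma t}. \tag{5.4}$$

Choose $\varepsilon$ so that $C\varepsilon\le c_0/2$. Then (5.4) improves the assumed bound on $e_0$. By continuity, that bound and (5.4) hold on all of $[0,T_*]$.

Now apply (5.3) to $h^k$ at $t=T_k$. By uniform convergence, the right-hand side is at most $C\varepsilon+o(1)$ as $k\to\infty$, which is less than one for small $\varepsilon$. By maximality, $T_k=T_\delta$ for large $k$, and so $T_*=T_\delta$. Finally, (5.4) gives $e_0(T_\delta)\ge c_0\varepsilon/2=:\varepsilon_0$. ∎

## 6 Consequences for the Optimal Control Problem

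As in [15], let $U_{\mathrm{ad}}=\{u\in L^\infty(\Omega):u_a\le u\le u_b\}$ with $u_a,u_b\in C(\overline\Omega)$, and consider

$$\text{minimize}\quad\frac12\|S(u)-y_d\|^2+\frac\kappa2\|u\|_{H^1(\Omega)}^2\quad\text{over }u\in U_{\mathrm{ad}}\cap H^1(\Omega). \tag{6.1}$$

**Corollary 6.1.** *Let Assumption 2.1 hold with $N\in\{2,3\}$, and let $0<u_a<u_b$ on $\overline\Omega$.*

1. *The fluttering controls are open and dense in $U_{\mathrm{ad}}\cap H^1(\Omega)$ with respect to the $H^1$-norm.*
2. *Let $y_d=S(u^*)$ for a control $u^*$ in this open and dense set. Then, for all sufficiently small $\kappa>0$, every global minimizer of (6.1) flutters.*

*Proof.* **Statement 1.** Openness follows from Lemma 2.3. Let $u\in U_{\mathrm{ad}}\cap H^1(\Omega)$, and choose a smooth function lying strictly between the bounds on $\overline\Omega$. Convex combinations of $u$ with this function approximate $u$ in $H^1(\Omega)$ and keep a positive distance from the bounds.

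We smooth these combinations by local translation and mollification, glued by a partition of unity. The resulting values are averages over small neighborhoods. By uniform continuity of $u_a$ and $u_b$, they stay strictly between the bounds. Theorem 2.5 and the embedding of $W^{1,p}(\Omega)$ into $H^1(\Omega)\cap C(\overline\Omega)$ now give density.

**Statement 2.** Minimizers exist by the direct method and Lemma 2.3. Suppose that $u_k$ are minimizers for $\kappa_k\to0$ which do not flutter. Comparison with $u^*$ gives $\|u_k\|_{H^1}\le\|u^*\|_{H^1}$ and $S(u_k)\to y_d$ in $L^2(\Omega)$. A subsequence of $u_k$ converges in $L^2(\Omega)$ to a control $u$ with $S(u)=S(u^*)$.

The map $S$ is injective, because $u=-f/\Delta\bar y-b\|\nabla\bar y\|^2$. Hence $u=u^*$. By Lemma 2.3, $u_k$ flutters for large $k$ along the subsequence, a contradiction. ∎

The corollary does not decide whether the minimizer for a given target and a given $\kappa$ flutters. Together with Theorem 5.1, it shows that any minimizer, whatever the objective, can be made unstable by an arbitrarily small admissible change of the control.

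## Appendix A Comment on the One-Dimensional Case

Theorem 2.5 is false for $N=1$, where the eigenvalues of $A_\rho$ can be robustly separated.

**Proposition A.1.** *Let $N=1$, let $u\in H^1(\Omega)$ be a control and put $\ell=\int_\Omega\sqrt\rho\,dx$. If*

$$\int_\Omega\frac{|\rho'|}\rho\,dx<\pi\qquad\text{and}\qquad4\ell^2\,\|bf\rho^{3/2}\|\,\|f\rho^{1/2}\|<\pi^2,$$

*then all eigenvalues of $L_\rho$ are real and simple. For given $b$ and $f$, both conditions hold in an $H^1$-neighborhood of every sufficiently large constant control.*

*Proof.* The Prüfer angle of a solution of $-\phi''=\lambda\rho\phi$, defined by $\tan\varphi=\sqrt{\lambda\rho}\,\phi/\phi'$, satisfies $\varphi'=\sqrt{\lambda\rho}+\frac{\rho'}{4\rho}\sin2\varphi$; see [3]. Hence the $k$-th eigenvalue of $A_\rho$ satisfies $|\ell\sqrt{\lambda_k}-k\pi|<\pi/4$. It follows that $\lambda_{k+1}-\lambda_k>\pi^2/\ell^2$.

By the second condition, $L_\rho-A_\rho$ has norm less than $\pi^2/(2\ell^2)$ in $L^2(\rho\,dx)$. The disjoint discs of this radius around the $\lambda_k$ therefore cover the spectrum of $L_\rho$. By continuity of Riesz projections, each contains exactly one eigenvalue, counted with multiplicity. The spectrum is invariant under conjugation, so that eigenvalue is real.

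Both conditions are open in $H^1(\Omega)$. For constant $u\to\infty$ they hold because $s\to0$, $\rho\le1/u$ and $|\rho'|/\rho=s|b'|\rho$. ∎

Nevertheless, a string can flutter.

**Example.** Let $\Omega=(0,1)$. Choose smooth positive functions on $[0,1]$ which converge weakly as measures,

$$\rho_k\rightharpoonup9\delta_{1/4}+7\delta_{3/4},\qquad w_k\rightharpoonup\delta_{1/4}+\delta_{3/4}.$$

Let $\theta\colon[0,1]\to(0,1)$ be smooth with $\theta(1/4)=3/4$ and $\theta(3/4)=1/4$. Put $s_k=(w_k,Gw_k)$, so that $s_k\to1/2$. The smooth positive data

$$u=\frac{1-\theta}{\rho_k},\qquad b=\frac\theta{s_k\rho_k},\qquad f=\frac{w_k}{\rho_k}$$

have density $\rho_k$. The embedding $H_0^1(0,1)\subset C[0,1]$ is compact. Hence $w_k$ and $\theta w_k$ converge in $H^{-1}$, and multiplication by $\rho_k$ converges in norm as an operator from $H_0^1$ to $H^{-1}$. Locally uniformly in $\mathbb C\setminus\mathbb R$, we obtain

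$$F_{\rho_k}(\lambda)\to1+\begin{pmatrix}1&1\end{pmatrix}\begin{pmatrix}6-9\lambda&-2\\-2&6-7\lambda\end{pmatrix}^{-1}\begin{pmatrix}3\\1\end{pmatrix}=\frac{63(1-\lambda)^2+1}{(6-9\lambda)(6-7\lambda)-4}.$$

For large $k$, the linearization therefore has eigenvalues close to $1\pm i/\sqrt{63}$. Non-real eigenvalues of other nonlocal operators on an interval are studied in [7, 10].

## References

1. J. C. Adams. On the expression of the product of any two Legendre's coefficients by means of a series of Legendre's coefficients. *Proc. Roy. Soc. London* 27 (1878), 63–71.
2. V. I. Arnold. Modes and quasimodes. *Funct. Anal. Appl.* 6 (1972), 94–101.
3. G. Birkhoff, G.-C. Rota. *Ordinary Differential Equations.* 4th ed., Wiley, 1989.
4. V. Boulard. Generic failure of uniform separation in planar Dirichlet spectra. arXiv:2607.26224.
5. Y. Colin de Verdière. Sur une hypothèse de transversalité d'Arnold. *Comment. Math. Helv.* 63 (1988), 184–193.
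6. M. Delgado, G. M. Figueiredo, I. Gayte, C. Morales-Rodrigo. An optimal control problem for a Kirchhoff-type equation. *ESAIM Control Optim. Calc. Var.* 23 (2017), 773–790.
7. F. A. Davidson, N. Dodds. Spectral properties of non-local differential operators. *Appl. Anal.* 85 (2006), 717–734.
8. K.-J. Engel, R. Nagel. *One-Parameter Semigroups for Linear Evolution Equations.* Springer, 2000.
9. G. M. Figueiredo, C. Morales-Rodrigo, J. R. Santos Júnior, A. Suárez. Study of a nonlinear Kirchhoff equation with non-homogeneous material. *J. Math. Anal. Appl.* 416 (2014), 597–608.
10. P. Freitas. A nonlocal Sturm–Liouville eigenvalue problem. *Proc. Roy. Soc. Edinburgh Sect. A* 124 (1994), 169–188.
11. M. Ghisi, M. Gobbino. Unstable simple modes for a class of Kirchhoff equations. *Ann. Fac. Sci. Toulouse Math.* 10 (2001), 639–658.
12. D. Gilbarg, N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order.* 2nd ed., Springer, 1983.
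13. J. Greilhuber, W. Kepplinger. On Arnold's transversality conjecture for the Laplace–Beltrami operator. arXiv:2312.16939.
14. Y. Guo, W. A. Strauss. Instability of periodic BGK equilibria. *Comm. Pure Appl. Math.* 48 (1995), 861–894.
15. M. Hashemi, R. Herzog, T. M. Surowiec. Optimal control of the Kirchhoff equation. arXiv:2112.01067.
16. L. Hörmander. *The Analysis of Linear Partial Differential Operators III.* Springer, 1985.
17. T. Kato. *Perturbation Theory for Linear Operators.* 2nd ed., Springer, 1976.
18. O. N. Kirillov. *Nonconservative Stability Problems of Modern Physics.* De Gruyter, 2013.
19. J. Límaco, H. R. Clark, L. A. Medeiros. Vibrations of elastic string with nonhomogeneous material. *J. Math. Anal. Appl.* 344 (2008), 806–820.
20. Y. Lou, M.-Z. Xin. Stability and instability of the unique positive steady state for a nonlocal population equation. arXiv:2610.02620.
21. J. V. Ralston. On the construction of quasimodes associated with stable periodic orbits. *Comm. Math. Phys.* 51 (1976), 219–242.
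22. J. R. Santos Júnior. Multiplicity for nonhomogeneous Kirchhoff equations with a prescribed source. arXiv:2612.13940.
23. F. Wegner. Bounds on the density of states in disordered systems. *Z. Phys. B* 44 (1981), 9–15.
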